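\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,array}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathsf{Pr}}
\newcommand{\Tb}{\overline{T}}
\newcommand{\gap}{\vspace{2mm}}

\begin{document}

\title{Reliable Delivery with a Nearly Optimal Access Budget in Lightly Loaded Beaconless Multi-Hop Networks with Hidden Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A beaconless IEEE~802.15.4 network discards a packet after a fixed number of channel assessments and transmissions. We ask how large this \emph{access budget} must be, over all protocols using these two operations, if each packet is to be delivered with probability $1-\delta$. We consider tree networks with Poisson traffic, a positive turnaround time, hidden nodes, reliable acknowledgements, link error rates at most $1/2$, and at most $h$ hops. The number of nodes is arbitrary, but they form at most $D$ groups of mutually audible nodes, and each node knows its group. Let $r$ be the number of transmissions that a lone packet needs to meet the target on one link, and let $B=r+\lceil\log_2\log_2(1/\delta)\rceil$. For total arrival rates below a small constant depending only on $D$ and $h$, we construct a protocol without beacons or slots that has budget $O(B\log^{20}B)$ and mean delay $O(\log^{20}B)$. We prove that every protocol needs budget $\Omega(B)$ on some network of the class, even with a common clock. Thus, with error-free links, the optimal budget is $(\log\log(1/\delta))^{1+o(1)}$. For $D\ge2$, the access rule of the standard needs $\Omega(\log(1/\delta))$, however it is tuned. No decoupling approximation is used. The constants are large, and the results are asymptotic in nature.
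\end{abstract}

\section{Introduction}\label{sec:intro}

Low-power wireless sensor networks are often built as trees that run the beaconless mode of IEEE~802.15.4 \cite{std}. The nodes have no common clock, and many pairs of them cannot hear each other. A packet is allowed a limited number of clear channel assessments (CCAs) and transmissions, after which it is discarded.

Srivastava et al.\ \cite{srivastava} analysed such networks by a fixed point approximation. They found that discards become unacceptable while the delay is still small, so that the delivery probability is the constraint that binds. Their design method starts from the \emph{lone-packet} model, in which there is no contention and $K$ transmissions on a link with packet error rate (PER) $l$ all fail with probability $l^K$.

This leaves a basic question open. \emph{How much of the loss at a positive load is forced by hidden nodes, the absence of beacons and the limited number of accesses, and how much is due to the way the standard spends those accesses?} It is natural to expect that each access is spoilt with constant probability by fresh traffic from hidden nodes, so that loss $\delta$ requires about $\log(1/\delta)$ accesses. It is not even clear that so many are enough, since retries add to the load and can destabilize the channel \cite{aldous,lapinskas}. We show that the expectation is correct as a lower bound for the standard, but that on error-free links it is exponentially far from the truth for the best protocol. Table~\ref{tbl:lit} lists related work.

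\begin{table*}[t]
\centering
\caption{Related work. Bold type marks the restrictions that are removed in this paper.}
\label{tbl:lit}
\begin{tabular}{|p{36mm}|p{66mm}|p{64mm}|}
\hline
\textbf{Authors} & \textbf{Setting} & \textbf{Result}\\ \hline
Massey-Mathys (1985) \cite{massey} & unsynchronized users; no sensing; \textbf{single hop; transmissions grow with the number of users} & error-free communication by protocol sequences\\ \hline
Goldberg et al.\ (2000) \cite{gmps} & Poisson arrivals from an infinite population; no sensing; \textbf{single hop; slots and a common clock} & constant expected delay\\ \hline
Srivastava et al.\ (2014) \cite{srivastava}; Meier-Turau (2015) \cite{meier} & unslotted; multi-hop; hidden nodes; \textbf{one fixed protocol; decoupling approximation} & numerical estimates of discard probabilities\\ \hline
Bender et al.\ (2018) \cite{bkpy} & $N$ adversarial arrivals; control messages; \textbf{slots; single hop; no hidden nodes} & $O(\log\log^*N)$ accesses per packet in expectation\\ \hline
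Bender et al.\ (2023) \cite{bfgky} & $N$ adversarial arrivals and jammed slots; ternary feedback; \textbf{slots; single hop; no hidden nodes} & $\mathrm{polylog}\,N$ accesses per packet, except with probability $1/\mathrm{poly}(N)$\\ \hline
Cai et al.\ (2026) \cite{cai} & adversarial arrivals; no sensing; \textbf{slots; single hop} & a common clock provably reduces latency\\ \hline
\end{tabular}
\end{table*}

\subsection*{Our Contributions and Comparison with Related Work}

We consider trees of bounded depth whose nodes form a bounded number of known groups, with full audibility inside each group. The total Poisson load is a small constant, independent of $\delta$ and of the number of nodes. For this class we determine the least access budget, up to a factor polylogarithmic in the budget itself: \emph{it is the lone-packet budget plus $\log\log(1/\delta)$.} Our protocol needs no common clock, and our lower bound allows one. Hence a common clock can save at most this factor.

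The closest bound known to us on the number of accesses of an individual packet, with high probability, is that of \cite{bfgky}. With $\delta=1/\mathrm{poly}(N)$ it is polylogarithmic in $1/\delta$. For error-free links ours is exponentially smaller, and it holds with hidden nodes and without slots. On the other hand, \cite{bkpy,bfgky} allow adversarial arrivals, and we do not.

Several ingredients are borrowed. Passing unsuccessful packets through separate and ever sparser stages comes from \cite{raghavan,gmps}. Patterns with small cross-correlation come from \cite{massey}, and priority signalling by bursts from \cite{sobrinho}. The arbitration logic is that of a wired-OR bus \cite{taub}; bitwise arbitration was adapted to radio in \cite{widom}. Our converse is modelled on the Poisson marking argument that Alistarh et al.\ \cite{alistarh} used to prove a $\log\log$ lower bound for renaming. The new step in the construction is to use carrier sensing to make \emph{any number} of unsynchronized senders in a group emit only a few copies of a few patterns. This gives a priority guarantee on every sample path, hidden nodes notwithstanding.

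Section~\ref{sec:standard} recalls the standard, and Section~\ref{sec:model} gives the model and the main results. Section~\ref{sec:protocol} constructs the protocol. Section~\ref{sec:interaction} analyses the interaction between nodes, and Section~\ref{sec:measures} derives the performance measures. We conclude in Section~\ref{sec:conclusion}. The longer proofs are in the Appendix.

\section{Unslotted CSMA/CA and its Access Budget}\label{sec:standard}

Under the standard, a node with a packet waits for a random backoff and makes a CCA. An idle CCA is followed by a radio turnaround and a transmission. A busy CCA leads to another backoff, and a missing acknowledgement (ACK) restarts the procedure. With the default limits, a packet gets four transmissions per hop and five CCAs per transmission. Its access budget on a path of $h$ hops is therefore $24h$. We keep the two radio operations and the hard limit on their number, and we allow any rule for using them.

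\section{Description of the Model and Main Results}\label{sec:model}

A network consists of finitely many nodes and a base station (BS), a symmetric carrier sense (CS) relation, and a routing tree rooted at the BS. Each node is in the CS range of its next hop.

\subsection{Modeling Simplifications}

Our assumptions follow those of \cite{srivastava}.
\begin{description}[leftmargin=0cm]
\item[(S1)] Time is continuous. A \emph{frame}, which includes the wait for its ACK, keeps the channel busy for one time unit $[s,s+1)$. Frames of one node cannot overlap, but may be sent back to back.
\item[(S2)] A frame that starts at $s$ must be decided upon by time $s-a$, and its sender cannot receive during $[s-a,s)$. Here $a\in(0,1/2]$ is the turnaround time.
\item[(S3)] A CCA is instantaneous. It reports busy exactly when a node in CS range is sending, or the node itself is sending or turning around.
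\item[(S4)] A frame \emph{collides} if it overlaps another frame from a node in the CS range of its receiver, or a frame or turnaround of the receiver. A colliding frame is lost. Any other frame is lost independently, with the PER of its link.
\item[(S5)] ACKs are never lost, are not sensed separately, and cause no collisions.
\item[(S6)] The sources generate packets according to independent Poisson processes. Buffers are infinite, and are empty at time $0$.
\end{description}

Let $\mathcal N(D,h,\Lambda,l)$ be the class of networks with depth at most $h$, total arrival rate at most $\Lambda$ and PERs at most $l$, whose nodes are partitioned into at most $D$ \emph{groups}. Any two nodes of a group are in CS range of each other. Between groups the CS relation is arbitrary.

\emph{Remark:} In the plane, with a common CS range $R^{(CS)}$, the groups can be taken to be squares of side $R^{(CS)}/\sqrt2$. Then $D\le9h^2$ for every deployment of depth at most $h$, however dense.

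\subsection{Protocols and the QoS Objective}

A \emph{beaconless protocol} is a randomized rule that is the same at all nodes. It may depend on the parameters of the class and on the target, but not otherwise on the network. A node knows its next hop and the index of its group, and it can measure elapsed time. It learns about other nodes only from its own CCAs, its ACKs, and the headers of frames addressed to it. A node that holds no packet only waits for incoming frames.

Every CCA and every frame is charged to a packet held by the node. The protocol has \emph{budget} $K$ if no packet is ever charged more than $K$ operations over its whole path. As in the standard's limits, receiving is not counted.

Add one \emph{tagged} packet to the Poisson traffic, at a given source and time. By the Mecke formula \cite{last}, it experiences what a typical packet generated there and then experiences. A protocol \emph{meets the target $\delta$} on a class if there is a $\Delta<\infty$ such that, for every network, source and time,
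\begin{enumerate}
\item the tagged packet is discarded with probability at most $\delta$, and
\item it is delivered or discarded after a mean time at most $\Delta$.
\end{enumerate}
The mean delay of delivered packets is then at most $\Delta/(1-\delta)$.

\subsection{Main Results}

Throughout, $0<\delta\le1/16$ and $0\le l\le1/2$. Define
\begin{gather*}
r=\min\{k\ge1: l^k\le\delta\},\qquad L=\lceil\log_2\log_2(1/\delta)\rceil,\\
B=r+L .
\end{gather*}

\begin{theorem}\label{thm:upper}
For all $D,h\ge1$ there are constants $\Lambda_0\in(0,1)$ and $C$, depending only on $D$ and $h$, with the following property. For all $\delta$ and $l$, some beaconless protocol meets the target $\delta$ on $\mathcal N(D,h,\Lambda_0,l)$ with
\[
K\le CB\log^{20}B,\qquad \Delta\le C\log^{20}B .
\]
The mean number of operations charged to a packet is at most $C$.
\end{theorem}

The proof occupies Sections~\ref{sec:protocol}--\ref{sec:measures}.

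\begin{theorem}\label{thm:lower}
Let $0<\Lambda\le1$. If a protocol meets the target $\delta$ on $\mathcal N(1,1,\Lambda,l)$ with at most $K$ frames per packet, then
\[
K\ge r\qquad\text{and}\qquad \delta\ge(\Lambda a/12)^{3^K}.
\]
This remains true if CCAs are free and the nodes have a common clock.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

The two inequalities give $K\ge r\ge1$ and $K\ge L/\log_23-O(1)$. Hence we obtain the following.

\begin{corollary}
Fix $D,h,a$ and $0<\Lambda\le\Lambda_0$. Uniformly in $\delta$ and $l$, the least budget with which the target $\delta$ can be met on $\mathcal N(D,h,\Lambda,l)$ is $\Omega(B)$ and $O(B\log^{20}B)$. For $l=0$ it is $(\log\log(1/\delta))^{1+o(1)}$ as $\delta\to0$.
\end{corollary}

Say that a beaconless protocol is of \emph{standard type} if a packet arriving at an empty node first waits for a finite random backoff, then makes a CCA, and, if this is idle, starts a frame one turnaround time later. Its later behaviour is unrestricted. This covers IEEE~802.15.4 with any limits and any backoff windows.

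\begin{theorem}\label{thm:standard}
If a protocol of standard type meets the target $\delta$ on $\mathcal N(2,1,\Lambda,0)$ with at most $K$ frames per packet, then $\delta\ge(1-e^{-\Lambda/4})^K$.
\end{theorem}
\begin{proof}See the Appendix.\end{proof}

\section{Construction of the Protocol}\label{sec:protocol}

A packet passes through \emph{stages} $j=1,\dots,J$. In each stage it makes one \emph{trial}, in which it tries to reach the BS. If a trial could be spoilt only by packets that have reached the same stage, the load would be roughly squared at each stage, and about $L$ stages would suffice. We therefore want later stages to have priority over earlier ones.

For this purpose we give each group a few signalling \emph{lines}, realised as patterns of bursts that the other groups can neither imitate nor cover. The packets of a group compare their stage numbers on these lines, bit by bit. This takes too much air time to be done at the full load. Hence the stages are divided into \emph{generations} $m=1,\dots,n$, and each generation thins the traffic until the next one can carry it. The squaring takes place in the last generation.

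\subsection{Parameters}

Put $\eta=2^{-20}$ and $C_0=20000hD^4/\eta$. Let $L_1=C_0$ and $L_{m+1}=L_m^2$, stopping at the first $m$ with $2^{L_m}\ge C_0B^7$. Call this index $n-1$, and put $L_n=L$. Generation $m$ consists of $L_m$ consecutive stages, which have \emph{levels} $i=0,\dots,L_m-1$. For a stage $j$ of generation $m$ and level $i$, let
\[
(\gamma_j,d_j)=\begin{cases}(1/2,\ 1),&m<n,\\ (2^{-2^i},\ \lceil r2^{i+1-L}\rceil),&m=n.\end{cases}
\]
Stage $j$ is meant to reduce the load by the factor $\gamma_j$, and $d_j$ is a number of repetitions against noise. Since $l\le1/2$ and $l^r\le\delta<2^{-2^{L-1}}$, we have
\begin{equation}\label{eq:noise}
l^{d_j}\le\gamma_j\quad\text{for all }j .
\end{equation}
In generation $n$, each $d_j$ is at most $r$, and their sum is at most $2r+L$.

Starting from $b_1=2\lceil\log_2(h/\eta)\rceil+2$, define the integers
\begin{align*}
\beta_m&=\lceil\log_2L_m\rceil+1, & Q_m&=D\beta_m,\\
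w_m&=5Q_m, & F_m&=w_m^3b_m,\\
R_m&=2^{m+2}Q_mF_m/\eta, & H_j&=(6\beta_m+4d_j)R_m,\\
T_j&=hH_j, & b_{m+1}&=2\Tb_m ,
\end{align*}
where $\Tb_m$ is the largest $T_j$ in generation $m$. Finally, let $\Gamma_j=\prod_{j'<j}\gamma_{j'}$ and
\begin{gather*}
y_j=\frac{\eta\Gamma_j}{2L_1\Tb_1},\qquad \Lambda_0=\frac{y_1}{800},\\
M_j=2^{14(j-1)}R_n,\qquad W_j=M_j/y_j .
\end{gather*}
Since $n\ge2$, the load $\Lambda_0$ depends only on $D$ and $h$.

Substitution gives
\begin{equation}\label{eq:ratio}
\Tb_{m+1}/\Tb_m\le C_0\,2^m\beta_{m+1}^5\max d_j ,
\end{equation}
the maximum being over generation $m+1$. For $m\le n-2$, each of $C_0$, $2^m$ and $\beta_{m+1}$ is at most $L_m$, so this ratio is at most $L_m^7$. Thus $L_{m+1}\Tb_{m+1}/(L_m\Tb_m)$ is at most $L_m^8$ for $m\le n-2$, and by \eqref{eq:ratio} it is at most $C_0B^7$ for $m=n-1$. In both cases it is at most $2^{L_m}$, the factor by which $y_j$ falls during generation $m$. So $L_m\Tb_my_j\le\eta/2$ at level $0$ of every generation. By level $i$ of generation $n$, $y_j$ has fallen by a further factor $2^{2^i-1}$. Consequently, every stage $j$ of every generation $m$ satisfies
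\begin{equation}\label{eq:load}
L_m\Tb_m\,y_j\le\eta\gamma_j .
\end{equation}
In particular $\Tb_m\le1/y_j\le W_j$. Also $W_j\ge R_n$.

\subsection{Signatures and Sessions}

Fix a generation, and omit its index. Each group has lines $k=1,\dots,\beta$, which makes $Q$ lines in all. Give these lines distinct primes from $[w,w^2]$. There are enough of them, since at least $x/\ln x$ primes do not exceed $x$ when $x\ge17$. The line with prime $\pi$ has the \emph{signature}
\[
S=\{1,\ 1+\pi,\ \dots,\ 1+(w-1)\pi\}.
\]
A \emph{pulse} consists of $b$ frames sent back to back, each carrying a copy of the packet. A \emph{session} on a line, \emph{committed} at time $u$, consists of the pulses $[u+bq,u+bq+b)$, $q\in S$. A committed session is always completed. The \emph{word} of a packet of level $i$ is the binary expansion $\omega_1\cdots\omega_\beta$ of $2i+1$, most significant digit first. Thus $\omega_\beta=1$.

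\subsection{CSMA with Signature Arbitration}

A node runs the following steps for each packet that it holds, concurrently.

\begin{itemize}
\item[(i)] \textbf{Backoff:} On entering stage $j$, wait for an independent exponential time with mean $W_j$. The trial starts at the end $\tau_j$ of this wait.

\item[(ii)] \textbf{Trial:} The trial consists of up to $h$ consecutive \emph{hop periods} of length $H_j$. In each of them the node holding the packet runs (iii) and (iv). If some frame of the period is acknowledged, the next node takes over at the end of the period; the header carries $j$ and the time elapsed since $\tau_j$. Otherwise the trial \emph{fails}. The packet then stays silent at its node until $\tau_j+T_j$, when it enters stage $j+1$. Entering stage $J+1$ means being discarded.

\item[(iii)] \textbf{Listening:} In a hop period $[t_0,t^*)$, make CCAs at the \emph{sample times} $t_0,t_0+1,\dots$. The packet \emph{hears a pulse at} the sample time $x$ if the CCAs at $x,\dots,x+b-1$ are all busy. It \emph{hears line $k$ at} $x$ if it hears pulses at $x+bq$ for all $q$ in the signature of line $k$ of its group.

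\item[(iv)] \textbf{Sending:} The \emph{decision times} are the sample times in $[t_0+4R,t^*-F]$. At a decision time $t$, using the CCAs made so far, commit a session on the first line $k$ of the group, if there is one, such that:
\begin{itemize}
\item[(C1)] $\omega_k=1$, and no line $k'<k$ with $\omega_{k'}=0$ has been heard at a time $\ge t-4R$;
\item[(C2)] line $k$ has not been heard at a time $\ge t-R$;
\item[(C3)] no pulse has been heard at a time $\ge t-F$;
\item[(C4)] no frame already scheduled at this node meets $[t+b-1,t+F]$.
\end{itemize}
\end{itemize}

By (C4), one radio per node is enough. A node keeps no state once its packets have left.

\section{Analysis of Node Interactions}\label{sec:interaction}

The statements of this section hold on every sample path, at any load. Say that a frame starting at $s$ \emph{disturbs} the time $x$ if $|s-x|<2$. A CCA at an undisturbed time is idle. A frame does not collide if no other session disturbs its starting time. In generation $m$, the \emph{run at $x$} is the set $\{x,x+1,\dots,x+b_m-1\}$.

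\begin{proposition}\label{prop:sparse}
The following hold in each generation $m$.
\begin{enumerate}[label=(\alph*)]
\item Two sessions on the same line are committed either less than $2b_m$ apart or more than $R_m$ apart. The sessions on a line therefore form \emph{clusters}. We call the first commitment time of a cluster its \emph{origin}.
\item Earlier generations disturb at most half of any run.
\item Let $S$ be the signature of a line, and let $x$ be real. For some $q\in S$, no time in the run at $x+b_mq$ is disturbed by another line of generation $m$, in any group.
\item Let $\mathcal X_m$ be the set of times $t$ for which some generation $m'>m$ has an origin in $(t-F_{m'},t)$. It covers at most a fraction $\eta/2$ of any interval of length at least $R_n$. If $\tau\notin\mathcal X_m$, later generations disturb no time in $[\tau,\tau+\Tb_m]$.
\end{enumerate}
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

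Note that $\mathcal X_n$ is empty, and that whether $t\in\mathcal X_m$ is determined before time $t$.

\begin{proposition}\label{prop:priority}
Let a packet start a trial of stage $j$, in generation $m$, at a time $\tau\notin\mathcal X_m$. Suppose that during $[\tau,\tau+T_j]$ no other packet is in a trial of generation $m$ and stage at least $j$. Then, in every hop period that the packet begins in this trial, at least $d_jb_m/2$ of its frames do not collide.
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

\emph{Remark:} There is no hypothesis on the packets in stages before $j$. Any number of them may be present, at hidden nodes or elsewhere.

\section{Calculation of Performance Measures}\label{sec:measures}

Let $P_j$ be the probability that the tagged packet enters stage $j$.

\begin{proposition}\label{prop:stages}
On every network of $\mathcal N(D,h,\Lambda_0,l)$,
\[
P_j\le2^{-15(j-1)}\,\Gamma_j,\qquad 1\le j\le J+1 .
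\]
\end{proposition}
\begin{proof}See the Appendix.\end{proof}

We now complete the proof of Theorem~\ref{thm:upper}. Implied constants depend only on $D$ and $h$.

\subsection{Discard Probability}
At least one stage precedes generation $n$. Hence
\[
P_{J+1}\le\Gamma_{J+1}\le\tfrac12\,2^{-(2^L-1)}=2^{-2^L}\le\delta .
\]

\subsection{Access Budget}
The choice of $n$ gives $L_{n-1}=O(\log^2B)$ and $2^n=O(\log B)$. Since $\prod_{m\le n-2}L_m\le L_{n-1}$, inequality \eqref{eq:ratio} gives $\Tb_{n-1}\le\Tb_1L_{n-1}^7=O(\log^{14}B)$. Thus
\[
R_n=O(2^n\beta_n^4\,\Tb_{n-1})=O(\log^{19}B).
\]
A trial of stage $j$ uses at most $T_j$ CCAs and $T_j$ frames. Therefore
\begin{align*}
K&\le2\sum_{m<n}L_m\Tb_m+2hR_n\big(6\beta_nL+4(2r+L)\big)\\
&=O(B\log^{20}B).
\end{align*}
As $T_j\le1/(y_1\Gamma_j)$, the mean number of operations is at most $\sum_j2P_jT_j\le4/y_1=O(1)$.

\subsection{End-to-End Delay}
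We have $T_j\le W_j=2^{14(j-1)}W_1/\Gamma_j$. The mean time until delivery or discard is therefore at most
\[
\sum_jP_j(W_j+T_j)\le4W_1=4R_n/y_1=O(\log^{19}B).
\]
This proves Theorem~\ref{thm:upper}.

\gap\noindent\textbf{Discussion:}
\begin{enumerate}
\item The protocol works on every tree in the class. In particular, at total loads up to $\Lambda_0$, the minimum power tree with hop bound $h$ computed in \cite{srivastava} can be operated at any delivery target, without raising its power.
\item The gain over the standard is exponential when $r=O(L)$, for example on error-free links. For a fixed $l>0$, noise alone forces $r=\Theta(\log(1/\delta))$, and we claim no gain. In that case Theorem~\ref{thm:upper} says that contention raises the lone-packet budget by at most a factor polynomial in $\log\log(1/\delta)$.
\item The lower bounds concern networks with many sources. For a fixed number of nodes, collisions can be overcome by giving each node its own pattern \cite{massey}.
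\item The construction is not proposed for deployment. It changes the access rule, it assumes drift-free timers, and $\Lambda_0$ is very small. We have not optimized the constants.
\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

We have determined, up to a polylogarithmic factor in its own size, the access budget needed for reliable delivery in lightly loaded beaconless trees of bounded depth with a bounded number of known sensing groups. It is the lone-packet budget plus $\log\log(1/\delta)$. With error-free links, the best loss with $K$ accesses is thus $\exp(-\exp(K^{1-o(1)}))$, whereas protocols of standard type achieve at best $\exp(-O(K))$ when two groups are hidden from each other. The exponential law of the standard is therefore a consequence of its access rule, and is not forced by hidden nodes or by the absence of beacons. It remains open whether the polylogarithmic factor and the knowledge of the groups are needed, and how large the load can be.

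\section*{Appendix}

\subsection{Proof of Proposition~\ref{prop:sparse}}
\begin{proof}
We omit the index $m$.

(a) Suppose sessions on one line are committed at $u$ and $u'$, with $2b\le u'-u\le R$. Their senders are in the same group, and the second has been sampling since time $u'-4R$ or earlier. Let $x$ be its first sample time that is at least $u$. Then $x<u+1$ and $x\le u'-2b$. For each $q\in S$, the run at $x+bq$ lies inside a pulse of the first session. If $u'-u\le F$, the second sender has heard a pulse at $x+b$, contradicting (C3). If $u'-u>F$, it has heard the line at $x$, contradicting (C2).

We record two consequences. First, an interval of length $y\ge R$ contains at most $Q(y/R+1)$ origins, and so an interval of length $2y$ contains at most $3Qy/R$. Second, a cluster with origin $u$ disturbs only times in
\begin{equation}\label{eq:cluster}
\bigcup_{q\in S}(u+bq-2,\ u+bq+3b+1)\subset(u,u+F).
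\end{equation}
The inclusion holds because $b\ge2$ and $1\le q\le w^3-w^2+1$. The same is true of a single session committed at $u$.

(b) Let $m'<m$, so that $b\ge R_{m'}\ge F_{m'}$. The clusters of generation $m'$ that disturb a given run have their origins in an interval of length $2b$. Each disturbs at most $F_{m'}$ times of the run. So the number of disturbed times is at most
\[
\sum_{m'<m}\frac{3Q_{m'}F_{m'}}{R_{m'}}\,b\le\frac34\eta b\le\frac b2 .
\]

(c) By \eqref{eq:cluster}, only clusters with origin in $(x-F,x+F)$ matter, and each line has at most one. Let such a cluster have origin $u$ and signature $S'\ne S$. If it disturbs the run at $x+bq$, then for some $q'\in S'$
\[
b(q-q')\in(u-x-b-1,\ u-x+3b+1).
\]
This open interval has length at most $5b$, which leaves at most five values of $q-q'$. Each value comes from at most one pair $(q,q')$. Indeed, two pairs would give $z\pi=z'\pi'$ with $0<|z|<w$, which is impossible for distinct primes $\pi,\pi'\ge w$. Hence at most $5(Q-1)<w$ of the $w$ runs are disturbed.

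(d) Counting origins as in (b), the set $\mathcal X_m$ covers at most $\sum_{m'\ge2}3Q_{m'}F_{m'}y/R_{m'}\le\eta y/2$ of an interval of length $y\ge R_n$. Now let $\tau\notin\mathcal X_m$. By \eqref{eq:cluster}, a cluster of a later generation with origin before $\tau$ disturbs only times before $\tau$. A session of a later generation committed at or after $\tau$ has no frame before $\tau+b_{m+1}\ge\tau+\Tb_m+2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:priority}}
\begin{proof}
Let $p$ be the packet, $\omega$ its word, and $[t_0,t^*)$ the hop period. Lines are those of generation $m$ and of the current group of $p$. By Proposition~\ref{prop:sparse}(d), later generations disturb no time in $[t_0,t^*]$. We first note three facts.

\emph{(F1) If $p$ hears a line at $x$, using CCAs made by time $t$, then a session on that line was committed in $(x-F,t)$.} By Proposition~\ref{prop:sparse}(b) and (c), one of the busy CCAs is disturbed by no other line of any generation. It is therefore disturbed by this line, and \eqref{eq:cluster} applies.

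\emph{(F2) If no other session on the same line is committed within $F$ of a session of $p$, then at least $b/2$ frames of that session do not collide.} This follows in the same way from (b), (c) and \eqref{eq:cluster}.

\emph{(F3) For no line can (C1) and (C2) hold for $p$ at all sample times of a closed interval of length $R$ contained in $[t_0+4R,t^*-F]$.} The interval contains at least $R$ sample times. At most $9QF<R$ of these times $t$ have an origin of generation $m$ in $(t-3F,t]$. So for one of them, no session of generation $m$ is committed anywhere during $[t-2F,t]$. Then generation $m$ disturbs no time in $[t-F,t]$, and (C3) holds by Proposition~\ref{prop:sparse}(b). Condition (C4) holds as well, since sessions of earlier generations committed by time $t$ end before $t+b-1$. If (C1) and (C2) also held, $p$ would commit a session at $t$, a contradiction.

Put $t_k=t_0+6kR$. We prove the following for $k=1,\dots,\beta$, by induction.
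\begin{itemize}
\item If $\omega_k=0$, then at no decision time $t\ge t_k$ has $p$ heard line $k$ at a time $\ge t-4R$.
\item If $\omega_k=1$, then every packet of generation $m$ in the group, at each of its decision times $t\in[t_k,t^*]$, has heard line $k$ at a time $\ge t-4R$.
\end{itemize}

Assume this for all $k'<k$. Suppose another packet commits a session on line $k$ during $[t_{k-1},t^*]$. By hypothesis, its word $\omega'$ is smaller than $\omega$. If the words first differed at some $k'<k$, we would have $\omega_{k'}=1$ and $\omega'_{k'}=0$, and the induction hypothesis would contradict (C1). Hence
\begin{equation}\label{eq:prefix}
\omega'_{k'}=\omega_{k'}\ \ (k'<k),\qquad\omega'_k=1,\qquad\omega'<\omega .
\end{equation}

Let $\omega_k=0$. Then \eqref{eq:prefix} is impossible, and $p$ does not use line $k$ either. By (F1), $p$ hears line $k$ at no time $\ge t_{k-1}+F$. Since $t_k-4R\ge t_{k-1}+F$, the claim follows.

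Let $\omega_k=1$. By the induction hypothesis, (C1) holds for $p$ and line $k$ at all decision times $\ge t_{k-1}$. We assert that
\begin{equation}\label{eq:dense}
\begin{gathered}
\text{every }[y,y+3R]\subset[t_{k-1}+2R,\,t^*-F]\\
\text{contains a commitment on line }k.
\end{gathered}
\end{equation}
Otherwise, by (F1), condition (C2) would also hold throughout $[y+2R,y+3R]$, contradicting (F3). Now let a packet of generation $m$ in the group have a decision time $t\in[t_k,t^*]$. By \eqref{eq:dense}, a session on line $k$ was committed in $[t-4R,t-R]$. The packet has sampled the whole of it, and so has heard the line. This completes the induction.

For $k=\beta$, relation \eqref{eq:prefix} is again impossible. So all sessions on line $\beta$ committed in $[t_{\beta-1},t^*]$ belong to $p$. By (C4) they are at least $2b$ apart, and hence more than $R$ apart. By \eqref{eq:dense}, one of them is committed in each of the intervals $[t_\beta+4zR,\,t_\beta+4zR+3R]$, $0\le z<d_j$. Applying (F2) to these $d_j$ sessions completes the proof.
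\end{proof}

\subsection{Proof of Proposition~\ref{prop:stages}}

We use a standard fact \cite{bremaud}. If a counting process $A$ has intensity $\lambda(t)$, and $f\ge0$ is bounded and predictable, then $\E\int f\,dA=\E\int f\lambda\,dt$ and, over any bounded time interval,
\begin{equation}\label{eq:mart}
\E\exp\Big(\int f\,dA-\int(e^f-1)\lambda\,dt\Big)\le1 .
\end{equation}

Call a sequence $(Z_k)_{k\in\mathbb Z}$ of nonnegative random variables \emph{$(\mu,\theta)$-bounded} if
\[
\E\exp\Big(\sum_kf_kZ_k\Big)\le\exp\Big(\mu\sum_kf_k\Big)
\]
for every finitely supported deterministic sequence with $0\le f_k\le\theta$. This is a weighted form of the exponential envelopes of \cite{chang}. By the Cauchy--Schwarz inequality, the sum of a $(\mu,\theta)$-bounded and a $(\mu',\theta)$-bounded sequence is $(\mu+\mu',\theta/2)$-bounded, whatever their dependence.

\begin{proof}
Give each packet independent unit exponential variables $\xi_1,\dots,\xi_J$, its backoff in stage $j$ being $\xi_jW_j$. Then $\tau_{j+1}=\tau_j+T_j+\xi_{j+1}W_{j+1}$ is defined whether or not the packet reaches stage $j+1$. Almost surely, no two of these times coincide.

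Give each hop period of each trial an independent sequence of uniform variables on $[0,1]$. The $z$th non-colliding frame of the period is lost if the $z$th variable is below the PER. Call a trial of stage $j$ \emph{noisy} if, in one of its $h$ sequences, the first $d_jb_m/2$ variables are all below $l$. By \eqref{eq:noise} and the choice of $b_1$, this has probability at most $h\gamma_j^{b_m/2}\le\eta\gamma_j$.

Let $\theta_j=2^{-12(j-1)}$ and $V_j=\theta_jM_j=4^{j-1}R_n$. Since $R_n\ge2^{20}$ and $\gamma_j\ge\Gamma_{j+1}\ge2^{-2^j}$, we have
\begin{gather}
e^{-V_j/400}\le\eta\gamma_j,\label{eq:V1}\\
4e^{-V_j/4}+(V_j+2)e^{-V_j/200}\le2^{-15j-1}\Gamma_{j+1}.\label{eq:V2}
\end{gather}

For stage $j$, \emph{block} $k$ is the interval $[kW_j,(k+1)W_j)$. Let $A_k$ be the number of packets, including the tagged one, that enter stage $j$ in block $k$. We show by induction on $j$ that
\begin{equation}\label{eq:ind}
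(A_k)\text{ is }(M_j/200,\ \theta_j)\text{-bounded}.
\end{equation}
For $j=1$ the sequence is $(2\Lambda_0W_1+1,1)$-bounded, and $2\Lambda_0W_1+1=M_1/400+1\le M_1/200$. Now assume \eqref{eq:ind} for a stage $j$ of generation $m$. We omit the index $j$ from $W,M,\theta,\gamma,V,\xi$.

\emph{Step 1: Congestion in a block.} For a packet that enters stage $j$, let $\phi_k$ be the sum of two terms. The first is the indicator that its stage $j$ backoff meets block $k$. The second is $1/L_m$ times the number of stages $j'\ge j$ of generation $m$ whose $\tau_{j'}$ lies in block $k-1$, $k$ or $k+1$. Then $\sum_k\phi_k\le\xi+5$. Let $s_k$ be the sum of $\phi_k$ over all packets that enter stage $j$.

Let $\phi^0$ denote $\phi$ for an entry at time $0$. For an entry in block $k$ with the same backoffs, $\phi_{k+z}\le\phi^0_z+\phi^0_{z-1}$. Let $0\le f_k\le\theta/100$, and put $Y=\sum_kf_k\phi_k$. Then $2Y\le1+\xi/5$. Since $e^{2Y}\le1+2Ye^{2Y}$, an entry at any fixed time in block $k$ satisfies $\E e^{2Y}\le e^{g_k}$, where
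\[
g_k=\sum_z\kappa_zf_{k+z},\qquad\kappa_z=2\,\E\big[(\phi^0_z+\phi^0_{z-1})e^{1+\xi/5}\big].
\]
Here $\sum_z\kappa_z\le4e\,\E[(\xi+5)e^{\xi/5}]<100$. So $g_k\le\theta$ and $\sum g_k\le100\sum f_k$. Entries occur only for $k\ge0$, and finitely many of these $g_k$ are nonzero.

List the packets in order of entry. The backoffs of an entering packet, from stage $j$ on, are independent of the past and of the backoffs of earlier entrants. Hence the product of the factors $e^{2Y-g_k}$ over all entrants has mean at most $1$. The Cauchy--Schwarz inequality and \eqref{eq:ind} give
\[
\E e^{\sum f_ks_k}\le\big(\E e^{\sum g_kA_k}\big)^{1/2}\le e^{(M/4)\sum f_k}.
\]
Thus $(s_k)$ is $(M/4,\theta')$-bounded, where $\theta'=\theta/100$. By Markov's inequality,
\begin{equation}\label{eq:over}
\prob(s_k>M)\le e^{-V/200}.
\end{equation}

\emph{Step 2: Overloaded blocks.} Put $o_k=s_k\mathbf 1\{s_k>M\}$. For $f_k\le\theta'/2$, convexity gives
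\[
e^{f_ko_k}\le1+(2f_k/\theta')\,e^{\theta's_k-\theta'M/2}.
\]
Multiply over $k$, expand the product, and apply Step~1 to each term. This yields
\[
\E e^{\sum f_ko_k}\le\prod_k\big(1+(2f_k/\theta')e^{-\theta'M/4}\big).
\]
Since $2/\theta'\le M$, it follows from \eqref{eq:V1} that $(o_k)$ is $(\eta\gamma M,\theta/200)$-bounded.

\emph{Step 3: Marked starts.} We use the filtration of the network's history, enlarged so that a packet's later backoffs and its noise variables for stage $j$ are revealed when it starts its stage $j$ trial. Each packet in stage $j$ backoff still starts its trial at rate $1/W$.

Let $\mathcal Y$ be the set of times $t$ such that some packet which started its stage $j$ trial before $t$ has $|\tau_{j'}-t|\le\Tb_m$ for a stage $j'\ge j$ of generation $m$. Both $\mathcal Y$ and $\mathcal X_m$ are predictable. A start of a stage $j$ trial is \emph{marked} if it lies in $\mathcal X_m\cup\mathcal Y$ or the trial is noisy. A packet in backoff makes a marked start at rate at most $\chi(t)/W$, where
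\[
\chi=\mathbf 1_{\mathcal X_m}+\mathbf 1_{\mathcal Y}+\eta\gamma .
\]
The set $\mathcal X_m$ covers at most $\eta\gamma W$ of a block. For $m<n$ this is Proposition~\ref{prop:sparse}(d), and $\mathcal X_n$ is empty. If $s_k\le M$, then $\mathcal Y$ covers at most $2\Tb_mL_mM\le2\eta\gamma W$ of block $k$, by \eqref{eq:load}.

Call $t$ \emph{regular} if at most $M$ packets are in stage $j$ backoff just before $t$, and the integral of $\chi$ from the beginning of the block to $t$ is at most $4\eta\gamma W$. Regularity is predictable. If $s_k\le M$, all times in block $k$ are regular.

Let $u_k$ count the marked starts at regular times in block $k$. Its compensator is at most $4\eta\gamma M$, so $(u_k)$ is $(8\eta\gamma M,1)$-bounded, by \eqref{eq:mart}. The number $v_k$ of all marked starts in block $k$ is at most $u_k+o_k$. Hence $(v_k)$ is $(9\eta\gamma M,\theta/400)$-bounded.

\emph{Step 4: The next stage.} Suppose a stage $j$ trial starts unmarked at $t$, and no other stage $j$ trial starts in $(t,t+\Tb_m]$. Any other packet in a trial of generation $m$ and stage at least $j$ during $[t,t+T_j]$ would have started its stage $j$ trial before $t$, and this would put $t$ in $\mathcal Y$. So Proposition~\ref{prop:priority} applies. As the trial is not noisy, it succeeds.

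Therefore a failed trial either has a marked start, or is followed within $\Tb_m$ by the next stage $j$ start, which is then marked. Each marked start accounts for at most two failures. The corresponding entries into stage $j+1$ occur within $\Tb_m\le W$ of it. So block $k$ contains at most $2(v_{k-1}+v_k+v_{k+1})$ such entries, and this sequence is $(54\eta\gamma M,\theta/2400)$-bounded. A block of stage $j+1$ is the union of $2^{14}/\gamma$ blocks of stage $j$. Since $54\eta\le1/200$ and $2400\le2^{12}$, we obtain \eqref{eq:ind} for stage $j+1$.

\emph{Step 5: The tagged packet.} Let it be generated at $t_0$. If it fails in stage $j$, one of the following occurs.
\begin{enumerate}
\item It makes a marked start at a regular time. Its backoff meets at most $\xi+2$ blocks, and each contributes at most $4\eta\gamma$ to the compensator. So this has probability at most $12\eta\gamma P_j$.
\item Another stage $j$ trial starts at a regular time within $\Tb_m$ after its start. This has probability at most $P_j\Tb_mM/W\le\eta\gamma P_j$.
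\item A block with $s_k>M$ meets $[\tau_j,\tau_j+\Tb_m]$.
\end{enumerate}
For the third event, note that $\tau_j-t_0\le\sum_{j'\le j}(\xi_{j'}+1)W_{j'}$ and $\sum_{j'\le j}W_{j'}\le2W$. By convexity, $\E e^{(\tau_j-t_0)/(4W)}\le\E e^{(\xi+1)/2}<4$. Thus $\tau_j\le t_0+VW$, except with probability $4e^{-V/4}$. At most $V+2$ blocks meet $[t_0,t_0+(V+1)W]$. By \eqref{eq:over} and \eqref{eq:V2}, we conclude that
\[
P_{j+1}\le13\eta\gamma_jP_j+2^{-15j-1}\Gamma_{j+1}.
\]
Since $P_1=1$ and $13\eta\le2^{-16}$, the proposition follows by induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
On a single link with PER $l$, a packet is lost with probability at least $l^K$. Hence $K\ge r$.

\emph{Many sources.} Take a star of $N$ mutually audible sources, each of rate $\Lambda/N$, with error-free links. Fix a horizon $t=\nu a\ge\Delta/\delta$, with $\nu$ an integer. By the Mecke formula, the expected number of packets generated before $t$ and not delivered by $t$ is at most $\Lambda(\delta t+\Delta)\le2\Lambda\delta t$.

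Let $N\to\infty$, using the same arrival times and random seeds for all $N$. With probability tending to one, no source generates two packets before $t$. By dominated convergence, the expected number $U$ of undelivered packets satisfies $U\le2\Lambda\delta t$ also in the limiting system, where every packet has its own node.

The \emph{type} of a packet consists of its arrival time, its seed, and an independent uniform label used to break ties. The types form a Poisson process. We call its intensity measure \emph{mass}. Divide $[0,t)$ into $\nu$ half-open cells of length $a$. By (S2), the frames that start in a cell are decided upon before the cell begins. Any two of them overlap.

\emph{Exploration.} We reveal the Poisson process cell by cell. We maintain a set of \emph{unrevealed} types with two properties.
\begin{enumerate}
\item Given what has been revealed, the points in this set form a Poisson process with the original intensity.
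\item Each frame started so far by an unrevealed packet starts between two frames of revealed packets in the same cell.
\end{enumerate}
Initially all types are unrevealed. A frame as in 2) collides, and it lies within the union of two revealed frames that collide with each other. It therefore changes neither a CCA result nor the outcome of any other frame. Hence the revealed information determines the behaviour of the revealed packets. It also determines, for every unrevealed type, whether and when a packet of that type starts a frame in the next cell.

For $k=0,\dots,K-1$, consider the unrevealed types that start their $(k+1)$th frame in the next cell. These sets are disjoint. Order each of them by starting time, and then by label. Reveal it from the left until a point is found, and then from the right until a second point is found, stopping if the set is exhausted. The part between the two points stays unrevealed. When parametrized by mass, the set is an interval carrying a unit rate Poisson process. So both properties are preserved.

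If the set has mass $x$, the expected mass that stays unrevealed equals the expected number of points left in it, namely
\[
\varphi(x)=\E(\mathrm{Poisson}(x)-2)^+ .
\]
The function $\varphi$ is increasing and convex, and $\varphi(x)\ge x^3e^{-x}/6\ge x^3/18$ for $x\le1$.

\emph{Counting.} Let $\nu\mu_k$ be the expected mass of the types that start a $k$th frame before $t$ and remain unrevealed after that cell. Put $\mu_0=\Lambda a$ and $\varepsilon=U/\nu$. A type counted in $\mu_k$ that starts no further frame before $t$ stays unrevealed, and a packet of that type is not delivered. The expected mass of such types is therefore at most $U$. Hence $\mu_K\le\varepsilon$. By Jensen's inequality, applied over the cells and over the randomness,
\[
\mu_{k+1}\ge\varphi\big((\mu_k-\varepsilon)^+\big).
\]
Let $q_k=12(\Lambda a/12)^{3^k}$, so that $q_0=\mu_0$ and $q_{k+1}=q_k^3/144$. Suppose $\varepsilon\le q_K/2$. Then $\mu_k\ge q_k$ implies $\mu_{k+1}\ge\varphi(q_k/2)\ge q_{k+1}$, and we arrive at $\mu_K\ge q_K>\varepsilon$, a contradiction. Thus $2\Lambda a\delta\ge\varepsilon>q_K/2$. Since $\Lambda a\le1/2$, this gives $\delta\ge(\Lambda a/12)^{3^K}$.

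The argument placed no limit on the number of CCAs, and it allowed a packet's behaviour to depend on its absolute arrival time.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:standard}}
\begin{proof}
Take a star with two groups that are hidden from each other, each with $N$ equal sources of total rate $\Lambda/2$. Let $N\to\infty$ as in the previous proof. In the limiting system, a tagged packet generated at $t_0$ in the first group is undelivered at time $t$ with probability at most $\delta+\Delta/(t-t_0)$. So it is never delivered with probability at most $\delta$.

Let $G$ be the distribution function of the first backoff in the second group. The first CCAs of that group form a Poisson process with intensity $\Lambda G(s)/2$ at time $s$. A packet has no effect before its first CCA. So the future of this process, after the starting time $s$ of a tagged frame, is independent of the history of the channel up to $s$.

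Suppose one of these CCAs occurs in $(s,s+1/2)$. If it is busy, a frame of the second group is on the air. If it is idle, such a frame starts before $s+1$, because $a\le1/2$. In both cases the tagged frame collides. Successive tagged frames start at least one time unit apart, so the intervals $(s,s+1/2)$ are disjoint. Hence
\[
\delta\ge\big(1-e^{-\Lambda G(t_0)/4}\big)^K .
\]
Letting $t_0\to\infty$ completes the proof.
\end{proof}

\end{document}
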